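\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\KL}{\mathrm{KL}}

\title{Observable asymptotics of arbitrary estimators in Cox regression\\ with Gaussian designs and exchangeable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cox model when the number of covariates $p$ is proportional to the sample size $n$. The covariates are Gaussian with an unknown, well-conditioned covariance. The true coefficients are exchangeable with an unknown law, and the signal strength is of order one. The baseline hazard is unknown and continuous, and censoring is independent and leaves a positive fraction of events. From the data and one extra covariate vector we construct $p$ distributions on the real line that can stand in for the true coefficients. When any estimator is scored against them, one recovers its overlap with the truth at a polynomial rate. One also recovers any bounded Lipschitz coordinatewise loss at the rate $(\log n)^{-1/2}$, which we prove optimal. The construction is the same for all estimators and never refits them. It needs neither convexity nor stability, so it applies under replica symmetry breaking. The means of the $p$ distributions are asymptotically at least as accurate as any estimator. For standard Gaussian designs these results hold at fixed coefficient vectors, for all estimators that treat the covariates symmetrically. The construction is explicit, but takes exponential time.
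\end{abstract}

\section{Introduction}

The Cox model \cite{Cox} is often fitted with about as many covariates as subjects. Without strong sparsity the estimator $\hat\beta$ then stays at a finite distance from the truth $\beta_0$. Its quality is described by order parameters: the signal $w_n$, the noise $v_n$ and, in more detail, the joint empirical distribution of the pairs $(\hat\beta_j,\beta_{0j})$. For convex objectives these can be computed by the replica method \cite{Coolen17,MC} and in some cases by Gaussian comparison \cite{ZZY,Massa25}. Such computations require the data-generating process.

Massa and Coolen \cite{MC} asked which order parameters are \emph{observable}, that is, computable from the data alone. For a convex regularizer and a standard Gaussian design they derived estimators of the replica symmetric order parameters, and tested them by simulation. They pointed to two obstacles. Non-convex regularizers can break replica symmetry, and their equations then fail to close. Correlated covariates bring in an unknown covariance matrix.

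We remove both obstacles, at the level of what can be inferred in principle, and we treat the whole joint distribution. We use the following assumptions, in which $B_0\ge2$ is a known constant.
\begin{itemize}
\item[A1] \textbf{Gaussian covariates.} The $X_i\sim\mathcal N(0,\Sigma/p)$ are independent. The ratio $p/n$ and the eigenvalues of $\Sigma$ lie in $[1/B_0,B_0]$.
\item[A2] \textbf{Exchangeable coefficients.} The vector $\beta_0$ is independent of the covariates, its law is invariant under permutations of its entries, and $\|\beta_0\|^2/p\in[1/B_0,B_0]$.
\item[A3] \textbf{Independent censoring.} The cumulative baseline hazard $\Lambda_0$ is continuous and unbounded. The censoring times are i.i.d.\ and independent of everything else. Given $\beta_0$, a subject has an observed event with probability at least $1/B_0$.
\end{itemize}
The covariance, the law of $\beta_0$, the baseline hazard and the censoring law are all unknown. Up to an event of vanishing probability, A2 covers i.i.d.\ entries from any law with second moment in $(1/B_0,B_0)$, such as the Gauss--Bernoulli law of \cite{MC}. Our findings are as follows.

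\paragraph{One surrogate for the truth serves all estimators.}
From the data and one more covariate vector, which needs no response, we build probability measures $\nu_1,\dots,\nu_p$ on $\R$. Let $\tilde\beta$ be the vector of their means. Under A1--A3, Theorem~\ref{thm:main} gives
\[
\frac1p\hat\beta^\top\beta_0\approx\frac1p\hat\beta^\top\tilde\beta,\qquad
\frac1p\sum_j\ell(\hat\beta_j,\beta_{0j})\approx\frac1p\sum_j\int\ell(\hat\beta_j,b)\,\nu_j(\rmd b).
\]
The first relation holds for every estimator of norm $O(\sqrt p)$. The second holds for every estimator and every bounded $\ell$ that is Lipschitz in its second argument. Only the value of $\hat\beta$ is used. If $\Sigma=I_p$, the vector $\beta_0$ may be fixed, provided the estimator treats the covariates symmetrically.

Rigorous observable formulas are known for convex $M$-estimators \cite{Bellec} and for the iterates of certain algorithms \cite{TanBellec}. They use the derivatives of the estimator. Non-convex estimators have been analysed through state evolution \cite{LAP}. In learning theory, Gastpar et al.\ \cite{Gastpar} show that the test error of an unstable algorithm need not be estimable. Feldman et al.\ \cite{FKRTT,FKMT} study the probability of a data-dependent event, such as the error set of a known algorithm, and relate its estimation to sample amplification. Our question differs in two ways: the algorithm is unknown, and the targets include coefficient-level quantities such as the number of false positives.

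\paragraph{The surrogate is also an optimal estimator.}
Under A1--A3, the squared error of $\tilde\beta$ is asymptotically no larger than that of any competitor. The competitor may know $\Sigma$, $\Lambda_0$ and the empirical distribution of $\beta_0$. Its excess error is observable.

This is a regression version of Robbins' compound decision problem \cite{Robbins,GR,JZ}. Weinstein et al.\ \cite{WWYB} proposed to imitate the permutation oracle in generalized linear models by a hierarchical prior, and our construction follows this idea. Empirical Bayes theory for linear regression has been developed under a mean-field approximation \cite{MSS} and for Langevin dynamics under log-Sobolev conditions \cite{FGSW,FKLLS}. We assume nothing about the posterior and use no formula for the free energy. Our bounds are uniform, so they also hold at phase transitions.

\paragraph{The limits of observability.}
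The rate $(\log n)^{-1/2}$ for Lipschitz losses cannot be improved, even if $\Sigma$ and $\Lambda_0$ are known. For fixed $\beta_0$, no surrogate serves all asymmetric estimators.

\section{Background: the Cox model conditioned on the responses}
\label{sec:background}

Let $X$ be the matrix with rows $X_i^\top$, and put $\eta=X\beta_0$ and $\theta_0^2=\beta_0^\top\Sigma\beta_0/p$. The latent event time $Y_i$ has survival function $\exp\{-\Lambda_0(t)\rme^{\eta_i}\}$. With censoring time $C_i$, we observe $T_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbf 1[Y_i\le C_i]$. We write $\Y=(T_i,\Delta_i)_{i\le n}$ for the responses and $L_i=\Lambda_0(T_i)$. Put $B=2B_0$ and $C_0=\rme^{3B^2/2}$. The constants $c,C>0$ depend only on $B_0$.

Let $\phi_\theta$ be the $\mathcal N(0,\theta^2)$ density. Given $\beta_0$ and $\Y$, the $\eta_i$ are independent, with densities proportional to
\begin{equation}\label{eq:tilt}
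\phi_{\theta_0}(x)\exp\{\Delta_ix-L_i\rme^x\}.
\end{equation}
The part of $X_i$ that is independent of $\eta_i$ keeps its Gaussian law. The censoring law has dropped out, and $\Lambda_0$ enters only through the $L_i$, which are monotone in $T_i$.

The law \eqref{eq:tilt} is stochastically smaller than $\mathcal N(\theta_0^2,\theta_0^2)$. So every positive moment of $\rme^{\eta_i}$ is bounded uniformly in $L_i$, and its mean is at most $C_0$. Integration by parts gives, conditionally on $(\beta_0,\Y)$,
\begin{equation}\label{eq:kappa}
\E\eta_i=\kappa_i\theta_0^2,\qquad \E X_i=\kappa_i\Sigma\beta_0/p,\qquad
\kappa_i:=\Delta_i-L_i\E\rme^{\eta_i}\in[\Delta_i-C_0L_i,\Delta_i].
\end{equation}

\paragraph{A bare local field.}
Let $E$ be the set of subjects with the $k=\lfloor n/(16B^{10}C_0)\rfloor$ earliest observed events. Let $\be=\mathbf 1_E/\sqrt k\in\R^n$, and split the design into
\[
\psi=\sqrt p\,X^\top\be,\qquad R=(I_n-\be\be^\top)X .
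\]
By \eqref{eq:kappa}, the field $\psi$ has conditional mean $\Sigma\mu$, where
\[
\mu=\kappa_0\sqrt{k/p}\;\beta_0,\qquad \kappa_0=\frac1k\sum_{i\in E}\kappa_i .
\]
It plays the part of the local field of \cite{MC}, but involves no estimator. For $\theta>0$, $l\in[0,\infty)^n$ and $r\perp\be$, define
\begin{equation}\label{eq:F}
F_{\theta,l}(r)=\frac{\int\phi_\theta(a)\prod_i\exp\{\Delta_i(r_i+a\be_i)-l_i\rme^{r_i+a\be_i}\}\,\rmd a}
{\prod_i\int\phi_\theta(x)\exp\{\Delta_ix-l_i\rme^x\}\,\rmd x}.
\end{equation}
This is a probability density relative to $\mathcal N(0,\theta^2I)$ on $\be^\perp$. Given $(\beta_0,\Y)$, the matrix $R$ has density $F_{\theta_0,L}(R\beta_0)$ relative to its law when the rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma/p)$.

\section{Computing the surrogate}
\label{sec:algorithm}

Let $\delta=n^{-1/3}$ and $\Gamma=\{\pm((1+\delta)^j-1):j=0,1,\dots\}\cap[-n,n]$. Consider the finite list of all $\vartheta=(b,l,\theta,\kappa)$ such that
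\begin{itemize}
\item $b\in\Gamma^p$ is sorted and $\|b\|^2/p\in[1/B,B]$;
\item $l_i\in\Gamma$ is a non-negative, non-decreasing function of $T_i$;
\item $\theta\in[1/B,B]$ and $\kappa\in[0,1]$ are multiples of $1/n$.
\end{itemize}
The \emph{working prior} $\Pi$ picks an element of this list uniformly, and then permutes the entries of $b$ uniformly. Put
\[
\mu_\vartheta=\kappa\sqrt{k/p}\;b,\qquad \alpha=\frac{\kappa^2\theta^2k}{n},\qquad z=\frac{\|Rb\|^2}{n\theta^2}-1+\alpha .
\]
For $y\in\R^p$ and $s\ge0$ define the weight
\begin{equation}\label{eq:W}
W_s(\vartheta;y)=F_{\theta,l}(Rb)\,\exp\Big\{-B^4nz^2+\frac{\mu_\vartheta^\top y-n\alpha/2}{1+s}\Big\}.
\end{equation}
The covariance does not appear in \eqref{eq:W}. The free parameter $\theta^2$ replaces $b^\top\Sigma b/p$, and the penalty in $z$ keeps the two close.

\medskip\noindent\textbf{Algorithm 1.} The input is $(X,\Y)$ and an independent vector $X_0\sim\mathcal N(0,\Sigma/p)$.
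\begin{enumerate}
\item For a set $I$ of subjects let $A(I)=p|I|^{-2}\sum_{i\ne j\in I}X_i^\top X_j$. Let $E_1$ contain the $\lceil n^{3/4}\rceil$ earliest events. Let $\hat\kappa^2$ be the projection of $A(E)/A(E_1)$ onto $[1/4,1]$, and put $\hat\gamma=\hat\kappa\sqrt{k/p}$.
\item Draw $s$ uniformly from $[0,s_0]$, where $s_0=n^{-7/12}$. Put $\psi_s=\psi+\sqrt{sp}\,X_0$.
\item Form the \emph{working posterior}, proportional to $\Pi(\vartheta)W_s(\vartheta;\psi_s)$.
\item Return the law $\nu_j$ of $\mu_{\vartheta,j}/\hat\gamma$ under this posterior, and its mean $\tilde\beta_j$, for $j\le p$.
\end{enumerate}
If there are too few events, or $n$ is too small for these steps to be defined, return point masses at zero.

\section{Inferring the order parameters without refitting}

An \emph{estimator} is any measurable function of the data and of random variables independent of $(\beta_0,X,\Y)$, such as $X_0$ and $s$. It may also depend on $\Sigma$, on $\Lambda_0$, on the censoring law and on the empirical distribution of the entries of $\beta_0$.

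\begin{theorem}\label{thm:main}
Assume A1--A3, and let $\nu_j$ and $\tilde\beta$ be the output of Algorithm 1.
\begin{enumerate}
\item[(a)] For every estimator $u\in\R^p$ with $\|u\|\le1$, and every $x\ge1$,
\[
\Pr\Big[\,|u^\top(\tilde\beta-\beta_0)|/\sqrt p>x\,n^{-1/25}\Big]\le Cx^{-2/3}.
\]
\item[(b)] For every estimator $\hat\beta\in\R^p$, and every measurable $\ell:\R^2\to[-1,1]$ that is $1$-Lipschitz in its second argument,
\[
\E\Big|\frac1p\sum_{j}\ell(\hat\beta_j,\beta_{0j})-\frac1p\sum_{j}\int\ell(\hat\beta_j,b)\,\nu_j(\rmd b)\Big|\le\frac{C}{\sqrt{\log n}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{app:typical}--\ref{app:main}. Call an estimator \emph{symmetric} if permuting the entries of all covariate vectors permutes its output in the same way, in law. Examples are penalized partial likelihood estimators with the same penalty on each coordinate, convex or not, with ties broken symmetrically. They stay symmetric when tuned by cross validation. Any algorithm becomes symmetric if the covariates are shuffled before it is run and the output is shuffled back.

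\begin{corollary}\label{cor:fixed}
Assume A1 with $\Sigma=I_p$, and A3. Let $\beta_0$ be any fixed vector with $\|\beta_0\|^2/p\in[1/B_0,B_0]$. Then (a) and (b) hold for all symmetric estimators, and $X_0$ can be simulated.
\end{corollary}
\begin{proof}
Algorithm 1 is symmetric, so the laws of the errors in (a) and (b) do not change when $\beta_0$ is permuted. Apply Theorem~\ref{thm:main} to a uniform permutation of $\beta_0$.
\end{proof}

\subsection{Interpretation}
\label{sec:interpretation}

Given the data, an estimator is a known vector and only $\beta_0$ is uncertain. Observability is therefore a property of the posterior of $\beta_0$. The landscape in which $\hat\beta$ was found plays no role. We must show that the true posterior has weak correlations, and that its marginals can be found without knowing the model.

Both facts follow from a comparison of two scales. First, adding noise of relative variance $s\ll n^{-1/2}$ to $\psi$ is invisible in total variation, even to someone who knows $\beta_0$. So it hardly moves the true posterior means. Second, the working model describes the data with an excess code length of about $n^{1/3}$. This is the cost of coding two monotone sequences, the sorted $\beta_{0j}$ and the $L_i$. Under added noise, the excess falls at a rate comparable to the squared distance between the true and working posterior means. A squared distance of order $n$ would exhaust it by $s\approx n^{-2/3}$. Hence the two means agree at most noise levels between $n^{-2/3}$ and $n^{-1/2}$. Analytic continuation extends the agreement to the marginals.

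The total variation estimate also underlies sample amplification \cite{AGHSV}. The code length bound follows Barron \cite{Barron}, and the rate of decrease is a form of Verd\'u's identity \cite{Verdu}. Weak correlations in Bayes-optimal posteriors are usually proved after averaging over a small side channel \cite{BP}.

\subsection{Application: signal, noise and false positives}

The signal and the noise of an estimator are
\[
w_n=\frac{\hat\beta^\top\Sigma\beta_0}{p\,\theta_0},\qquad v_n^2=\frac{\hat\beta^\top\Sigma\hat\beta}{p}-w_n^2 .
\]
With $\theta_0$, they determine the joint law of the fitted and true linear predictors of a new subject.

\begin{corollary}\label{cor:wv}
Assume A1--A3 and $\|\hat\beta\|=O_P(\sqrt p)$. Put $\hat\theta^2=|\psi^\top\tilde\beta|/(\hat\gamma p)$. Then
\[
\hat\theta=\theta_0+O_P(n^{-1/25}),\qquad \frac{\hat\beta^\top\Sigma\tilde\beta}{p\,\hat\theta}=w_n+O_P(n^{-1/25}).
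\]
So $w_n$ and $v_n^2$ are observable when $\Sigma$ is known. Otherwise, replacing $\Sigma/p$ by the second moment matrix of $N$ further covariate vectors adds an error $O_P(N^{-1/2})$.
\end{corollary}
\begin{proof}
We have $\psi^\top\beta_0=\sqrt p\,\be^\top\eta=\sqrt{pk}\,\kappa_0\theta_0^2+O_P(\sqrt p)$ and $\|\psi\|=O_P(\sqrt p)$. Apply Lemma~\ref{lem:typical}, and Theorem~\ref{thm:main}(a) with $u$ along $\psi$ and along $\Sigma\hat\beta$. The last claim is Chebyshev's inequality given $\hat\beta$ and $\tilde\beta$.
\end{proof}

Next consider the fraction of false positives, $p^{-1}\#\{j:\hat\beta_j\ne0,\ \beta_{0j}=0\}$. For $0<d\le1$, estimate it by
\[
\frac1p\sum_{j:\hat\beta_j\ne0}\int(1-|b|/d)_+\,\nu_j(\rmd b).
\]
By (b), the mean absolute error is at most $C/(d\sqrt{\log n})+\Pr[0<|\beta_{01}|<d]$. With $d=(\log n)^{-1/4}$ this tends to zero, unless the non-zero coefficients accumulate at the origin.

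\subsection{Application: optimal tuning}

\begin{corollary}\label{cor:optimal}
Assume A1--A3. For any estimator $\hat\beta$, put $d_n=\|\hat\beta-\tilde\beta\|/\sqrt p$. Then
\[
\frac1p\|\hat\beta-\beta_0\|^2-\frac1p\|\tilde\beta-\beta_0\|^2=d_n^2+2d_n\rho_n\ \ge\ -\rho_n^2,\qquad \rho_n=O_P(n^{-1/25}).
\]
For $\ell$ as in (b) and a finite set of actions $a$, the rule that minimizes each $\int\ell(a,b)\,\nu_j(\rmd b)$ has expected average loss within $C/\sqrt{\log n}$ of the best estimator with values in that set.
\end{corollary}
\begin{proof}
Expand the square and use (a) with $u$ along $\hat\beta-\tilde\beta$. For the second claim, apply (b) to both rules.
\end{proof}

Thus the best choice of regularizer is asymptotically the one whose fit is nearest to $\tilde\beta$. Taking $\hat\beta=0$ shows that the smallest attainable error is estimated by $\hat\theta^2-\|\tilde\beta\|^2/p$. Corollaries \ref{cor:wv} and \ref{cor:optimal} also hold in the setting of Corollary~\ref{cor:fixed}, for symmetric estimators.

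\section{The limits of observability}

\begin{theorem}\label{thm:lower}
Assume A1 with $\Sigma=I_p$. Let $\Lambda_0(t)=t$, let there be no censoring, and let $n$ be large.
\begin{enumerate}
\item[(a)] There is a $1$-Lipschitz function $\ell_n:\R\to[-1,1]$ such that every statistic $Z$ satisfies
\[
\E\Big|Z-\frac1p\sum_j\ell_n(\beta_{0j})\Big|\ge\frac{c}{\sqrt{\log n}}
\]
for some law of $\beta_0$ that obeys A2.
\item[(b)] For every statistic $Z\in\R^p$ there are a fixed $\beta_0$ with $\|\beta_0\|^2/p\in[1/B_0,B_0]$, and a function $u$ of the data with $\|u\|\le1$, such that $\Pr[\,|u^\top(Z-\beta_0)|\ge c\sqrt p\,]\ge c$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) already concerns the estimator $\hat\beta=0$. So allowing arbitrary estimators in Theorem~\ref{thm:main}(b) costs nothing in the rate. Part (b) shows that symmetry cannot be dropped from Corollary~\ref{cor:fixed}.

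\section{Conclusion}

Under A1--A3, one data-dependent object gives the overlap and the bounded Lipschitz coordinatewise losses of every estimator. Neither replica symmetry breaking nor an unknown covariance prevents these order parameters from being observed.

The result concerns information rather than computation. Algorithm 1 sums over exponentially many terms, and we have not optimized the constants or the exponent $1/25$. Some computational cost seems unavoidable. Suppose another vector $\beta^\ast$ has the property in Theorem~\ref{thm:main}(a), at any rate tending to zero. Taking $u$ along $\beta^\ast-\tilde\beta$ gives $\|\beta^\ast-\tilde\beta\|=o_P(\sqrt p)$, so $\beta^\ast$ is an optimal estimator too. In generalized linear models, optimal estimation is believed to be computationally hard for some priors \cite{BKMMZ}. Conversely, by Corollary~\ref{cor:optimal}, any algorithm that reaches the optimal error can replace $\tilde\beta$ when overlaps are estimated. We leave open non-Gaussian covariates, censoring that depends on the covariates, and the best rate in (a).

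\appendix

\section{Typical responses and the scale of the field}
\label{app:typical}

In Appendices \ref{app:typical}--\ref{app:main} we condition on the empirical distribution of $\beta_0$. Then $\beta_0$ is a fixed vector permuted by a uniform permutation $\sigma$. We may assume that $n$ is large in terms of $B_0$.

We use the following consequences of the Bakry--\'Emery criterion \cite[Chapter 5]{BGL}. Let $Q$ have density $\rme^{-V}$ with $\nabla^2V\succeq I/v$. Then $\KL(P\|Q)\le\frac v2\E_P\|\nabla\log(\rmd P/\rmd Q)\|^2$. Also, centred linear forms of unit norm are sub-Gaussian under $Q$, with variance proxy $v$. Given $(\sigma,\Y)$, this applies to $\eta$ with $v=\theta_0^2$ and to $\sqrt pX$ with $v=B$.

Call $\Y$ \emph{typical} if it contains at least $k$ events and
\[
L_i\le\frac1{2C_0}\ \ (i\in E),\qquad L_i\le16Bn^{-1/4}\ \ (i\in E_1),\qquad \sum_i(1+L_i)^4\le Cn .
\]

\begin{lemma}\label{lem:typical}
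The responses are typical with probability at least $1-C/n$. For typical $\Y$ we have $\kappa_0\in[1/2,1]$ and $\E[\,|\hat\kappa-\kappa_0|\mid\sigma,\Y]\le Cn^{-1/4}$.
\end{lemma}
\begin{proof}
Fix $\sigma$. We have $L_i\le\Lambda_0(Y_i)$, and $\Lambda_0(Y_i)$ is $\rme^{-\eta_i}$ times an independent standard exponential. Its moments are bounded, so Chebyshev's inequality gives the third condition.

Both $\mathbf 1[\Lambda_0(Y_i)\le x]$ and $\Pr[C_i\ge Y_i\mid Y_i]$ are non-increasing in $Y_i$, so they are positively correlated. Hence, for $x\le1$,
\[
\Pr[\Delta_i=1,\ L_i\le x]\ge B^{-1}\Pr[\eta_i\ge0]\,(1-\rme^{-x})\ge x/(4B).
\]
At $x=1/(2C_0)$ and $x=16Bn^{-1/4}$, the expected number of such events is at least $2|E|$ and $2|E_1|$ respectively. Chernoff's bound gives the remaining conditions.

Now fix a typical $\Y$. By \eqref{eq:kappa}, $\kappa_i\in[1/2,1]$ on $E$ and $\kappa_i=1+O(n^{-1/4})$ on $E_1$. For $i\in E\supset E_1$, the vectors $\sqrt pX_i$ are independent, with bounded means and covariances at most $BI_p$. So for $I\in\{E,E_1\}$,
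\[
\E A(I)=\Big\{\Big(\frac1{|I|}\sum_{i\in I}\kappa_i\Big)^2+O\Big(\frac1{|I|}\Big)\Big\}\frac{\|\Sigma\beta_0\|^2}p,\qquad
\operatorname{Var}A(I)\le\frac C{|I|}+\frac{Cp}{|I|^2}\le\frac C{\sqrt n}.
\]
The factor $\|\Sigma\beta_0\|^2/p$ lies in $[c,C]$ and cancels in the ratio. This proves the last claim.
\end{proof}

\section{Comparison with an exactly Gaussian field}

Let $P$ be the true joint law, conditioned on $\Y$ being typical. Let $Q$ give $(\sigma,\Y,R)$ the same law as $P$, but with $\psi\sim\mathcal N(\Sigma\mu,\Sigma)$ given these variables. Under both laws the auxiliary random variables are independent of the rest. The triple $(\Y,R,\psi)$ determines the data, so every estimator is defined under $Q$.

\begin{lemma}\label{lem:transfer}
For every random variable $Z\in[0,1]$, $\ \E_PZ\le C(\E_QZ)^{1/3}$.
\end{lemma}
\begin{proof}
Fix $(\sigma,\Y)$. Put $a=\psi^\top\beta_0/\sqrt p=\be^\top\eta$ and $r=R\beta_0$. Under both laws, $a$ has mean $a_0=\sqrt k\kappa_0\theta_0^2$. Under both laws, $\psi-a\Sigma\beta_0/(\sqrt p\,\theta_0^2)$ is independent of $(a,R)$ and has the same Gaussian distribution. Therefore
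\[
\frac{\rmd P}{\rmd Q}=\frac{f(a\mid r)}{\phi_{\theta_0}(a-a_0)},
\]
where $f$ is the conditional density of $a$ under \eqref{eq:tilt}. Its mean Fisher information is
\[
\E_P(\partial_a\log f)^2=-\E_P\,\partial_a^2\log f=\theta_0^{-2}+\frac1k\sum_{i\in E}L_i\E_P\rme^{\eta_i}\le C .
\]
Since $\sup_af\le\int|\partial_af|\,\rmd a$, we get $\E_P(\sup_af)^2\le C$.

Let $x\ge1$. If $\rmd P/\rmd Q>x$, then either $(a-a_0)^2>\theta_0^2\log x$ or $\sup_af>c\sqrt x$. The first event has $P$-probability at most $2x^{-1/2}$, and the second at most $C/x$. Averaging over $(\sigma,\Y)$ gives $\E_PZ\le x\E_QZ+Cx^{-1/2}$. Take $x=(\E_QZ)^{-2/3}$.
\end{proof}

\section{Mass and code length of the working model}

Fix $s\in[0,s_0]$. Define a reference law $M_s$ for $(\Y,R,y)$ as follows. The responses have their law under $P$. Given them, $R$ has the law it would have for i.i.d.\ rows $\mathcal N(0,\Sigma/p)$, and $y\sim\mathcal N(0,(1+s)\Sigma)$ independently. Relative to $M_s$, the $Q$-density of $(\Y,R,\psi_s)$ is
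\[
q_s=\sum_\sigma P(\sigma\mid\Y)\,q_{s,\sigma},\qquad
q_{s,\sigma}=F_{\theta_0,L}(R\beta_0)\exp\Big\{\frac{\mu^\top y-\mu^\top\Sigma\mu/2}{1+s}\Big\}.
\]
Its working counterpart is $\tilde q_s=\sum_\vartheta\Pi(\vartheta)W_s(\vartheta;y)$, which is not exactly normalized. The error in the Gaussian normalization in \eqref{eq:W} is
\[
\chi=\chi(\vartheta)=\tfrac12(\mu_\vartheta^\top\Sigma\mu_\vartheta-n\alpha).
\]

\begin{lemma}\label{lem:mass}
$\displaystyle\int\sum_\vartheta\Pi(\vartheta)W_s(\vartheta;y)\,\rme^{\chi^2/n}\,\rmd M_s\le C$.
\end{lemma}
\begin{proof}
Fix $\Y$ and $\vartheta$. Put $x=b^\top\Sigma b/(p\theta^2)\in[B^{-4},B^4]$ and $t=1-1/x$. Then $\chi=n\alpha xt/2$, and the choice of $k$ gives $\alpha x\le1/(4B^4)$. Integration over $y$ yields the factor $\rme^{\chi/(1+s)}$. Since $ns^2\le1$,
\[
\chi/(1+s)\le\chi+s|\chi|\le\chi+\chi^2/n+1 .
\]
Under $M_s$, the vector $r=Rb$ is $\mathcal N(0,x\theta^2I)$ on $\be^\perp$. The logarithm of its density relative to $\mathcal N(0,\theta^2I)$ is
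\[
D(r)=-\tfrac{n-1}2\log x+\tfrac n2(1-\alpha+z)\,t .
\]
We have $\log(1-t)+t\le-t^2/(2B^4)$, because $0<1-t\le B^4$. We also have $zt\le t^2/(8B^4)+2B^4z^2$. Hence
\[
D+\chi-B^4nz^2=\tfrac12\log x+\tfrac n2\big\{\log(1-t)+t+\alpha xt^2+zt\big\}-B^4nz^2\le C-\frac{nt^2}{16B^4}.
\]
Finally $2\chi^2/n\le nt^2/(16B^4)$. So the integral for this $\vartheta$ is at most a constant times the integral of $F_{\theta,l}$ against $\mathcal N(0,\theta^2I)$, which is one.
\end{proof}

\begin{lemma}\label{lem:regret}
$\mathcal K(s):=\E_Q\log(q_s/\tilde q_s)\le K$, where $K=Cn^{1/3}\log^2n$.
\end{lemma}
\begin{proof}
We have $|\Gamma|\le Cn^{1/3}\log n$, and a monotone sequence is determined by the multiplicities of its values. So the list in Section~\ref{sec:algorithm} has $N_n\le Cn^2\{(p+1)(n+1)\}^{|\Gamma|}$ elements, and $\log N_n\le Cn^{1/3}\log^2n$.

Given $(\sigma,\Y)$, choose $\vartheta_\sigma=(b,l,\theta,\kappa)$ as follows. Round the entries of $\beta_0$ and $L$ towards zero on $\Gamma$. Then $\|b-\beta_0\|\le C\delta\sqrt p$ and $0\le L_i-l_i\le\delta(1+L_i)$. Round $\theta_b=(b^\top\Sigma b/p)^{1/2}$ and $\kappa_0$ up to multiples of $1/n$. Since $B=2B_0$, this $\vartheta_\sigma$ is in the support of $\Pi$, and
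$\tilde q_s\ge(p!\,N_n)^{-1}\sum_\sigma W_s(\vartheta_\sigma;y)$.
The log-sum inequality and a Gaussian integral give
\begin{align*}
\mathcal K(s)\le{}&\log N_n+\E_P\log\{p!\,P(\sigma\mid\Y)\}
+\E_P\frac{\frac12(\mu-\mu_{\vartheta_\sigma})^\top\Sigma(\mu-\mu_{\vartheta_\sigma})-\chi}{1+s}\\
&+B^4n\,\E_Pz^2+\E_P\log\frac{F_{\theta_0,L}(R\beta_0)}{F_{\theta_b,l}(Rb)}+\E_P\log\frac{F_{\theta_b,l}(Rb)}{F_{\theta,l}(Rb)} .
\end{align*}
We bound the six expectations in turn. Conditioning on typical responses at most doubles the mean of a non-negative variable.

(i) The first is at most twice the unconditional mutual information $I(\sigma;\Y)$, which is at most $I(\sigma;\eta)$. Given $\sigma$, $\eta\sim\mathcal N(0,\theta_0^2I_n)$. Comparison with the uniform mixture of such laws over the grid of $\theta$ gives $I(\sigma;\eta)\le C\log n$.

(ii) The second is at most $Cn\delta^2$, because $|\theta-\theta_b|\le1/n$ gives $|\chi|\le C$.

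(iii) Write $\|R\beta_0\|^2=\|\eta\|^2-(\be^\top\eta)^2$. In $L^2$, we have $\|\eta\|^2/n=\theta_0^2+O(n^{-1/2})$ by the unconditional Gaussian law. By the conditional sub-Gaussian bound, $(\be^\top\eta)^2/n=\kappa_0^2\theta_0^4k/n+O(n^{-1/2})$. Moreover
\[
\big|\|Rb\|^2-\|R\beta_0\|^2\big|\le\|X(b-\beta_0)\|\,\|X(b+\beta_0)\|,
\]
and the right side has $L^2$ norm at most $Cn\delta$. Hence $n\E_Pz^2\le Cn\delta^2$.

(iv) Fix $(\sigma,\Y)$. Consider the law of $\sqrt pX$ obtained by tilting the Gaussian law by $\prod_i\exp\{\Delta_iX_i^\top b-l_i\rme^{X_i^\top b}\}$ and normalizing. Its $R$-marginal has density $F_{\theta_b,l}(Rb)$. By data processing and the log-Sobolev inequality, the conditional value of the fourth term is at most
\[
\frac{B}{2p}\sum_i\E\big\|\beta_0(\Delta_i-L_i\rme^{\eta_i})-b(\Delta_i-l_i\rme^{\eta_i+d_i})\big\|^2,\qquad d_i=X_i^\top(b-\beta_0).
\]
The norm here is at most $C\sqrt p\,\{\delta+\delta(1+L_i)\rme^{\eta_i}+L_i\rme^{\eta_i}|\rme^{d_i}-1|\}$. By \eqref{eq:kappa}, $|\E d_i|\le C\delta(1+L_i)$, which is bounded because $L_i\le Cn^{1/4}$. The fluctuation of $d_i$ is sub-Gaussian with variance proxy $C\delta^2$. So $\rme^{d_i}-1$ has $L^4$ norm at most $C\delta(1+L_i)$. The term is therefore at most $C\delta^2\sum_i(1+L_i)^4\le Cn\delta^2$.

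(v) The last term is at most $C$. For the numerator of \eqref{eq:F}, use $\phi_\theta\ge(\theta_b/\theta)\phi_{\theta_b}$, which holds because $\theta\ge\theta_b$. The logarithmic derivative in $\theta$ of the $i$th factor in the denominator is at most $\theta^{-3}$ times the second moment of the corresponding tilted law. As in \eqref{eq:kappa}, this is at most $C(1+L_i)^2$. Sum over $i$ and use $\theta-\theta_b\le1/n$.

Item (ii) covers both the quadratic form and $\chi$, so every term is bounded. Since $n\delta^2=n^{1/3}$, the lemma follows.
\end{proof}

\section{Comparison of the true and working posteriors}

All expectations in this appendix are under $Q$. For a function $h$ on $\R^p$, put
\[
[h]_s(y)=\E[h(\mu)\mid\Y,R,\psi_s=y].
\]
Let $\langle h\rangle_s(y)$ be the mean of $h(\mu_\vartheta)$ under the weights $\Pi(\vartheta)W_s(\vartheta;y)$. When the argument is omitted, it is $y=\psi_s$. Both brackets are finite averages over vectors of norm at most $C\sqrt p$. In both, the weights depend on $y$ only through the factor $\exp\{\mu^\top y/(1+s)\}$. Put $\varepsilon=n^{-2/25}$.

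\begin{lemma}\label{lem:continuity}
Let $h:\R^p\to\mathbb C^p$ satisfy $\|h(\mu)\|^2\le Cp$. Then
\[
\E\|[h]_s-[h]_0\|^2\le Cp^{3/2}s,\qquad \sum_{i,j}\E|\partial_j[h_i]_0(\psi)|^2\le Cp^{3/2}.
\]
\end{lemma}
\begin{proof}
Given $(\sigma,\Y,R)$, the fields $\psi$ and $\psi_s$ are Gaussian with the same mean and covariances $\Sigma$ and $(1+s)\Sigma$. By Pinsker's inequality their laws are within $s\sqrt p$ in total variation. A posterior mean minimizes the squared error, so
\[
\E\|h-[h]_s(\psi_s)\|^2\le\E\|h-[h]_0(\psi_s)\|^2\le\E\|h-[h]_0(\psi)\|^2+Cp^{3/2}s .
\]
The added noise is independent, so the left side equals $\E\|h-[h]_0\|^2+\E\|[h]_s-[h]_0\|^2$. This proves the first bound. As $s\downarrow0$, the quotient $([h]_s-[h]_0)/\sqrt s$ tends to $\nabla[h]_0(\psi)\sqrt pX_0$. Fatou's lemma and $\Sigma\succeq I_p/B$ give the second.
\end{proof}

\begin{lemma}\label{lem:means}
For $s$ uniform on $[0,s_0]$, $\ \E\|[\mu]_s-\langle\mu\rangle_s\|^2\le Cp\varepsilon$.
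\end{lemma}
\begin{proof}
For fixed $s$, Jensen's inequality and Lemma~\ref{lem:mass} give
\[
\E\langle\chi^2\rangle_s/n-\mathcal K(s)\le\log\E\Big[\frac{\tilde q_s}{q_s}\langle\rme^{\chi^2/n}\rangle_s\Big]\le C .
\]
With Lemma~\ref{lem:regret}, this yields $-C\le\mathcal K(s)\le K$ and $\E\langle|\chi|\rangle_s\le C\sqrt{nK}$.

Fix $(\Y,R)$, and multiply $q_s$ and $\tilde q_s$ by the $\mathcal N(0,(1+s)\Sigma)$ density of $y$. The products $f_s$ and $\tilde f_s$ are finite Gaussian mixtures. With $\mathcal L=\frac12\operatorname{tr}(\Sigma\nabla^2)$, they satisfy
\[
\partial_sf_s=\mathcal Lf_s,\qquad
\partial_s\tilde f_s=\mathcal L\tilde f_s-\frac{\langle\chi\rangle_s}{(1+s)^2}\tilde f_s,\qquad
\nabla\log\frac{f_s}{\tilde f_s}=\frac{[\mu]_s-\langle\mu\rangle_s}{1+s}.
\]
Differentiate $\int f_s\log(f_s/\tilde f_s)\,\rmd y$ in $s$ and integrate by parts. Then integrate over $s$ and $(\Y,R)$. The result is
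\[
\int_0^{s_0}\frac{\E\|\Sigma^{1/2}([\mu]_s-\langle\mu\rangle_s)\|^2}{2(1+s)^2}\,\rmd s
=\mathcal K(0)-\mathcal K(s_0)+\int_0^{s_0}\frac{\E\langle\chi\rangle_s}{(1+s)^2}\,\rmd s .
\]
So the average in the lemma is at most $C(K/s_0+\sqrt{nK})\le Cn^{11/12}\log^2n\le Cp\varepsilon$.
\end{proof}

The next lemma is a case of the classical two-constants theorem.

\begin{lemma}\label{lem:analytic}
Let $\lambda$ be a complex measure on $\R$ with $\int\rme^{\Omega|x|}\,\rmd|\lambda|\le A$. Suppose that $|\int\rme^{\tau x}\,\rmd\lambda|\le AD$ for all real $|\tau|\le\Omega$. Then $|\int\rme^{\rmi tx}\,\rmd\lambda|\le AD^{1/5}$ for all real $|t|\le\Omega$.
\end{lemma}
\begin{proof}
We may assume that $0<D\le1$ and $t\ge0$. On the half strip $|\tau|\le\Omega$, $t\ge0$, consider
\[
\log\Big|\frac1A\int\rme^{(\tau+\rmi t)x}\,\rmd\lambda\Big|-\cos\Big(\frac{\pi\tau}{2\Omega}\Big)\rme^{-\pi t/(2\Omega)}\log D .
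\]
This function is subharmonic, bounded above, and non-positive on the boundary. By the Phragm\'en--Lindel\"of principle it is non-positive everywhere. Put $\tau=0$ and use $\rme^{-\pi/2}>1/5$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $\Omega\ge1$ and $|t|\le\Omega$, and put $h_j(\mu)=\rme^{\rmi t\mu_j}$. For $s$ uniform on $[0,s_0]$ and any complex estimators $u_j$ with $|u_j|\le1$,
\[
\E\Big|\frac1p\sum_ju_j\big(h_j(\mu)-\langle h_j\rangle_s\big)\Big|\le C\rme^{B\Omega^2}\varepsilon^{1/20}.
\]
\end{lemma}
\begin{proof}
Fix $s$ and $j$, and let $\mathbf 1_j$ be the $j$th coordinate vector. Let $G$ be the true posterior law of $\mu_j-(\Sigma^{-1}\psi_s)_j$, and put
\[
m(\tau)=\int\rme^{\tau x}\,\rmd G,\qquad V=m(\Omega)+m(-\Omega)\ge2 .
\]
Unconditionally, $\mu_j-(\Sigma^{-1}\psi_s)_j$ is centred Gaussian with variance at most $2B$. So $\E V\le2\rme^{B\Omega^2}$. For a function $g$ of $(\Y,R,y)$, define
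\[
D(g)=\int_{-\Omega}^{\Omega}\big|g\big(\psi_s+(1+s)\tau\mathbf 1_j\big)\big|\,\rmd\tau .
\]
A Gaussian change of measure and Cauchy--Schwarz give $\E D(g)\le2\Omega\rme^{B\Omega^2}(\E|g(\psi_s)|^2)^{1/2}$. Bounding a minimum by a geometric mean, we get
\begin{equation}\label{eq:min}
\E\min\{2,\,4VD(g)^{1/5}\}\le(8\E V)^{1/2}(\E D(g))^{1/10}\le C\rme^{B\Omega^2}\big(\E|g(\psi_s)|^2\big)^{1/20}.
\end{equation}
Shifting $y$ by $(1+s)\tau\mathbf 1_j$ tilts both posteriors by $\rme^{\tau\mu_j}$. We use this twice.

\emph{The marginals agree.} Let $\tilde G$ and $\tilde m$ be the working versions of $G$ and $m$, and let $g=[\mu_j]_s-\langle\mu_j\rangle_s$. The derivative of $\log(m/\tilde m)$ at $\tau$ is $g(\psi_s+(1+s)\tau\mathbf 1_j)$. So $|\log(m/\tilde m)|\le D(g)$ on $[-\Omega,\Omega]$. If $D(g)\le1$, then $\tilde m\le3m$ and $|m-\tilde m|\le2D(g)V$ on this interval. Lemma~\ref{lem:analytic}, with $\lambda=G-\tilde G$ and $A=4V$, gives
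\[
|[h_j]_s-\langle h_j\rangle_s|\le\min\{2,\,4VD(g)^{1/5}\}.
\]
This is trivially true if $D(g)>1$. Apply \eqref{eq:min} and average over $j$ and $s$. By Jensen's inequality and Lemma~\ref{lem:means},
\begin{equation}\label{eq:marg}
\frac1p\sum_j\E|[h_j]_s-\langle h_j\rangle_s|\le C\rme^{B\Omega^2}\varepsilon^{1/20}.
\end{equation}

\emph{The true posterior has weak correlations.} Take $s=0$ and fix an index $i$. Define
\[
\lambda(\rmd x)=\E\big[(h_i-[h_i]_0)\,\mathbf 1[\mu_j-(\Sigma^{-1}\psi)_j\in\rmd x]\bigm|\Y,R,\psi\big].
\]
Then $|\lambda|\le2G$, and
\[
\int\rme^{\tau x}\,\rmd\lambda=m(\tau)\big\{[h_i]_0(\psi+\tau\mathbf 1_j)-[h_i]_0(\psi)\big\}.
\]
For $|\tau|\le\Omega$ this has modulus at most $VD(g)$, now with $g=\partial_j[h_i]_0$. The posterior covariance $c_{ij}$ of $h_i$ and $h_j$ has modulus $|\int\rme^{-\rmi tx}\,\rmd\lambda|$. By Lemma~\ref{lem:analytic}, $|c_{ij}|\le\min\{2,4VD(g)^{1/5}\}$. Given $(\Y,R,\psi)$, the vector $u$ is independent of $\mu$. So \eqref{eq:min}, Jensen's inequality and Lemma~\ref{lem:continuity} give
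\begin{equation}\label{eq:decor}
\E\Big|\frac1p\sum_ju_j(h_j-[h_j]_0)\Big|^2\le\frac1{p^2}\sum_{i,j}\E|c_{ij}|\le C\rme^{B\Omega^2}p^{-1/40}\le C\rme^{B\Omega^2}\varepsilon^{1/10}.
\end{equation}
Finally, Lemma~\ref{lem:continuity} and $s_0\sqrt p\le C\varepsilon$ give $p^{-1}\sum_j\E|[h_j]_0-[h_j]_s|\le C\varepsilon^{1/2}$. Combine this with \eqref{eq:marg} and \eqref{eq:decor}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Part (a).}
The matrix $\nabla[\mu]_0$ is the posterior covariance of $\mu$, and $u$ is conditionally independent of $\mu$. Lemma~\ref{lem:continuity} therefore gives
\[
\E_Q\{u^\top(\mu-[\mu]_0)\}^2\le\E_Q\|\nabla[\mu]_0\|_{\rm F}\le Cp^{3/4}.
\]
Adding the bounds of Lemmas \ref{lem:continuity} and \ref{lem:means}, we get $\E_Q\{u^\top(\mu-\langle\mu\rangle_s)\}^2\le Cp\varepsilon$. By Chebyshev's inequality and Lemma~\ref{lem:transfer},
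\[
P\big[\,|u^\top(\mu-\langle\mu\rangle_s)|>x\sqrt{p\varepsilon}\,\big]\le Cx^{-2/3}.
\]
Now $\hat\gamma\ge c$ and
\[
\tilde\beta-\beta_0=(\langle\mu\rangle_s-\mu)/\hat\gamma+(\kappa_0/\hat\kappa-1)\beta_0 .
\]
Lemma~\ref{lem:typical} and Markov's inequality control the second term. Since $\|\tilde\beta-\beta_0\|\le C\sqrt p$ always, only $x\le Cn^{1/25}$ matters. For such $x$, the probability $C/n$ of atypical responses is at most $Cx^{-2/3}$.

\paragraph{Part (b).}
Put $f_j(x)=\ell(\hat\beta_j,x/\hat\gamma)$. These functions are bounded by one and $C$-Lipschitz. By Lemma~\ref{lem:typical}, replacing $\ell(\hat\beta_j,\beta_{0j})$ by $f_j(\mu_j)$ changes the average by at most $Cn^{-1/4}$ in mean. It remains to bound
\[
\Xi=\frac1p\sum_j\big\{f_j(\mu_j)-\langle f_j(\mu_j)\rangle_s\big\}.
\]
Let $\Omega^2=\log n/(500B)$. First multiply $f_j$ by $\min\{1,(2-|x|/\Omega)_+\}$. All true and working vectors have squared norm at most $Cp$, so this changes $\Xi$ by at most $C/\Omega^2$.

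Next convolve with $\Omega J(\Omega x)$, where $J$ is the probability density proportional to $\{\sin(x/4)/x\}^4$. It has a finite first moment, so this changes $\Xi$ by at most $C/\Omega$. The Fourier transform of $J$ vanishes outside $[-1,1]$. The resulting functions thus have the form $\Omega\int_{-\Omega}^\Omega u_j(t)\rme^{\rmi tx}\,\rmd t$, where each $u_j(t)$ is an estimator with $|u_j(t)|\le1$.

Hence $|\Xi|\le C/\Omega+\Xi_1$, where by Lemma~\ref{lem:fourier}
\[
\E_Q\Xi_1\le C\Omega^2\rme^{B\Omega^2}\varepsilon^{1/20}\le Cn^{-1/500}\log n .
\]
Since $|\Xi|\le2$, we may apply Lemma~\ref{lem:transfer} to $\min(\Xi_1,1)$. This gives
\[
\E_P|\Xi|\le C/\Omega+C(n^{-1/500}\log n)^{1/3}\le C/\sqrt{\log n}.
\]
Atypical responses add at most $C/n$. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Given $X$ and $\beta_0$, the variable $\log T_i$ has density $g(\cdot+\eta_i)$, where $g(v)=\exp(v-\rme^v)$.

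\paragraph{Part (a).}
We use oscillating priors, as in deconvolution \cite{CH}. Let $\Omega^2=(4+8B)\log n$ and $\ell_n(b)=\sin(\Omega b)/\Omega$. Let the entries of $\beta_0$ be i.i.d.\ with density $\phi_1(b)\{1\pm\sin(\Omega b)\}$. Under both priors $\|\beta_0\|^2/p\to1$ in probability. So conditioning on the norm bound in A2 changes them by $o(1)$ in total variation. Moreover
\[
\frac1p\sum_j\ell_n(\beta_{0j})=\pm\frac{1+o_P(1)}{2\Omega}.
\]
It suffices to show that the two laws of the data are $o(1)$ apart in total variation.

With probability $1-o(1)$, all $|X_{ij}|\le n^{-1/4}$ and all $\sum_iX_{ij}^2\le B$. Fix such an $X$ and switch the prior one coordinate at a time. Given the other coefficients, switching coordinate $j$ costs at most
\[
\int_{\R^n}\Big|\int\phi_1(b)\,\rme^{\rmi\Omega b}\prod_ig(v_i+bX_{ij})\,\rmd b\Big|\,\rmd v .
\]
Move the inner integral to the line $\operatorname{Im}b=y$, where $y=\Omega/(1+2B)$. This is allowed because $|yX_{ij}|\le1$ and $g$ is bounded and analytic on the strip $|\operatorname{Im}v|\le1$. For $|t|\le1$,
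\[
\int|g(v+\rmi t)|\,\rmd v=\frac1{\cos t}\le\rme^{t^2}.
\]
The cost is therefore at most $\exp\{y^2/2-\Omega y+By^2\}=n^{-2}$. The sum over $j$ tends to zero.

\paragraph{Part (b).}
Projecting $Z$ onto the ball of radius $\sqrt{B_0p}$ moves it closer to every admissible $\beta_0$. Let $Z^\ast$ be the projection, and draw $\beta_0\sim\mathcal N(0,I_p)$. The Fisher information for one coefficient, given the others, is $n/p$. The van Trees inequality \cite{GL} bounds the Bayes squared error below by the inverse of the sum of the data and prior informations. So $\E(Z^\ast_j-\beta_{0j})^2\ge1/(1+n/p)$ for each $j$.

Inadmissible $\beta_0$ contribute $o(1)$ to $\E\|Z^\ast-\beta_0\|^2/p$. Hence some admissible $\beta_0$ has $\E\|Z^\ast-\beta_0\|^2/p\ge c$. This loss is bounded, so $\|Z-\beta_0\|\ge\|Z^\ast-\beta_0\|\ge c\sqrt p$ with probability at least $c$. For this fixed $\beta_0$, let $u$ be the unit vector along $Z-\beta_0$. \qed

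\end{document}
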